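\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Iterative Atom Refinement: A Counting Proof of\\ Three-Step Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Atom Refinement (IAR) searches for an atom of an unknown dictionary by repeatedly averaging the samples that correlate best with a current direction. Christie, Moscoso, Novikov, Papanicolaou, and Tsogka proved that, for an orthonormal dictionary and full combinatorial data, a random start isolates an atom in three steps with high probability. We give a short, self-contained proof of their theorem. Their asymptotic analysis of the first step is replaced by a comparison of two counts in which the unknown selection threshold cancels. The probabilistic input reduces to the one-dimensional Gaussian density and the inequalities of Markov and Chebyshev. The argument also gives a polynomially small failure probability, which allows us to account for unsuccessful runs when recovering the whole dictionary.
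\end{abstract}

\section{Introduction}

We give an elementary proof of the convergence theorem for Iterative Atom Refinement (IAR), a dictionary-learning algorithm due to Christie, Moscoso, Novikov, Papanicolaou, and Tsogka~\cite{IAR}. The theorem is theirs. Our contribution is a direct argument for its difficult part, the separation of the leading atom from its competitors after one step.

In their model, the dictionary ${\bf A}=[{\bf a}_1,\dots,{\bf a}_K]\in\mathbb R^{N\times K}$ has orthonormal columns, and one observes all $M=\binom Ks$ sums of $s$ distinct atoms. The sparsity $s$ is fixed and $K$ is large. A step of IAR replaces a unit vector by the normalized sum of the $L=M/K$ samples that correlate best with it. Let $p_k^{(r)}$ be the fraction of the samples used in the $r$-th step that contain ${\bf a}_k$. The main theorem of~\cite{IAR} states that, with high probability over a uniformly random start,
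\[
p_1^{(r)}=1\qquad\text{for all }r\ge3,
\]
where ${\bf a}_1$ is the atom best correlated with the starting vector.

The proof in~\cite{IAR}, which is the only one we know of, finds the asymptotic distribution of the leading frequencies $p_k^{(1)}$. It locates the first selection threshold to within $o((\log K)^{-1/2})$ on the standard Gaussian scale, using a variance computation over overlapping supports and bivariate Gaussian tail estimates. A second such computation approximates the frequencies. Their ratios are then obtained from Mills' expansion and the joint extreme-value limit of Gaussian order statistics.

We use none of these steps. Whatever the threshold is, it determines a number $x>0$, the average contribution that $s-1$ further atoms must make to bring ${\bf a}_1$ up to the threshold. In suitable units, and for a small $\eps>0$, we show the following.
\begin{itemize}
\item All but $K^{0.4}$ atoms occur in at most $K^{(s-1)(1-x^2-3\eps)}$ selected samples each. This comes from the Cauchy--Schwarz inequality.
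\item The atom ${\bf a}_1$ leads every other atom by at least a constant times $K^{(s-1)(1-x^2-\eps)}$ selected samples. This comes from choosing all $s-1$ further atoms with correlation just above $x$.
\end{itemize}
The second quantity is much larger than the first, and their ratio does not depend on $x$. That is enough for the next two steps to isolate ${\bf a}_1$.

Two parts of our proof come from~\cite{IAR}: the exchange argument behind their monotonicity principle, and the count that handles the second and third steps. We run that count with $K^{0.4}$ competing atoms instead of a bounded number, and this slack is what makes crude estimates sufficient. The frequencies are an analogue of the counting vector of a weighted majority game~\cite{Lapidot}, a setting in which exchange arguments are classical. Pairing an exponential-moment upper bound with a lower bound in which all summands are nearly equal is a familiar pattern from large deviations~\cite{DZ}. Bounds on the gap between the two largest Gaussian coordinates have been used in dictionary learning by Spielman, Wang, and Wright~\cite{SWW} and in tensor decomposition by Sharan and Valiant~\cite{SV}. We prove every such ingredient in the form needed here.

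Other correlation-based methods have guarantees under different data models. Arora, Ge, and Moitra~\cite{AGM} recover incoherent dictionaries by clustering samples according to their inner products. Schnass~\cite{Schnass} proves local convergence of iterative thresholding and $K$-means, which also alternates selection with averaging. A broader comparison can be found in~\cite{IAR}.

Section~\ref{sec:iar} recalls the algorithm and states the guarantee for the whole dictionary. Section~\ref{sec:conv} states the separation lemma and the convergence theorem, and deduces that guarantee. The theorem is proved in Section~\ref{sec:thm} and the lemma in Section~\ref{sec:lem}. Section~\ref{sec:end} concludes.

\section{The refinement algorithm}\label{sec:iar}

We work throughout under the assumptions of~\cite{IAR}. Thus $K\le N$ and ${\bf A}^T{\bf A}={\bf I}_K$. The data matrix is ${\bf Y}={\bf A}{\bf X}$, where each binary vector with exactly $s$ ones occurs once as a column of ${\bf X}\in\{0,1\}^{K\times M}$, and $L=M/K$ is an integer. We call an $s$-element subset $E$ of $[K]=\{1,\dots,K\}$ a \emph{support} and write ${\bf y}_E=\sum_{k\in E}{\bf a}_k$ for its sample.

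For $s=1$ the first step already returns an atom, so we fix $s\ge2$. Implied constants and the meaning of ``large $K$'' depend only on $s$. We have $L=\Theta(K^{s-1})$, and the numbers of supports containing a given index and a given pair of indices are, respectively,
\begin{equation}\label{eq:counts}
\binom{K-1}{s-1}=sL
\qquad\text{and}\qquad
\binom{K-2}{s-2}=\rho L,
\qquad \rho:=\frac{s(s-1)}{K-1}.
\end{equation}

\subsection{Recovering one atom}

\paragraph{Algorithm (One run of IAR~\cite{IAR}).}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Initialization.} Let ${\bf d}^{(0)}$ be a uniformly random unit vector in $\mathbb R^N$.
\item[\textbf{(2)}] \textbf{Selection.} Given ${\bf d}^{(r)}$, let $S^{(r)}$ consist of the $L$ supports $E$ with the largest values of $\langle{\bf d}^{(r)},{\bf y}_E\rangle$. Ties may be broken in any way.
\item[\textbf{(3)}] \textbf{Update.} Let ${\bf d}^{(r+1)}$ be the unit vector in the direction of $\sum_{E\in S^{(r)}}{\bf y}_E$, and return to (2).
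\end{enumerate}

\subsection{Recovering the dictionary}

As in~\cite{IAR}, each run proposes a row of ${\bf X}$, namely the indicator of the $sL$ samples that correlate best with ${\bf d}^{(3)}$. Once all rows are known, one computes ${\bf A}={\bf Y}{\bf X}^T({\bf X}{\bf X}^T)^{-1}$.

The coupon-collector argument in~\cite{IAR} treats every run as successful. To allow for failures, we add two rules when assembling the rows. A proposal is discarded if two of its samples are orthogonal. If exactly $K-1$ distinct rows remain, the last is filled in so that each column sums to $s$. Neither rule affects the iteration.

\begin{theorem}[Recovery from independent runs]\label{thm:full}
Let $K$ be large. For every $t>0$, any number $R\ge K(\log K+t)$ of independent runs recovers ${\bf A}$ exactly, up to the order of its columns, with probability at least $1-e^{-t}$.
\end{theorem}

We derive this from single-atom convergence in Section~\ref{sec:full}.

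\section{Separation and convergence}\label{sec:conv}

For ${\bf v}\in\mathbb R^K$ and $T\subset[K]$, call $v(T)=\sum_{k\in T}v_k$ the \emph{score} of $T$ under ${\bf v}$. The atom-selection frequencies are
\[
p_k^{(r+1)}=\frac1L\,\#\{E\in S^{(r)}:k\in E\}.
\]
For $r\ge1$, the vector ${\bf A}^T{\bf d}^{(r)}$ is a positive multiple of ${\bf p}^{(r)}$. Hence $S^{(r)}$ consists of $L$ supports of highest score under ${\bf p}^{(r)}$.

For $r=0$, write ${\bf d}^{(0)}={\bf g}/\|{\bf g}\|_2$ with ${\bf g}$ standard Gaussian, and put ${\bf u}={\bf A}^T{\bf g}/\sqrt{2\log K}$. Then $S^{(0)}$ consists of $L$ supports of highest score under ${\bf u}$. The coordinates of ${\bf u}$ are independent, with density
\begin{equation}\label{eq:density}
f(v)=\sqrt{\frac{\log K}{\pi}}\;K^{-v^2}.
\end{equation}
The index of the largest coordinate is the \emph{leader} of the run. When arguing about a fixed realization, we relabel the atoms so that the leader is $1$.

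\subsection{Monotonicity with a remainder}

Let $\alpha=\min\{u(E):E\in S^{(0)}\}$ be the first threshold. A support is selected if its score is above $\alpha$ and rejected if its score is below $\alpha$. If $u_1>u_j$, then
\begin{equation}\label{eq:swap}
L\bigl(p_1^{(1)}-p_j^{(1)}\bigr)\ \ge\
\#\bigl\{T\subset[K]\setminus\{1,j\}:\ |T|=s-1,\ \ \alpha-u_1<u(T)<\alpha-u_j\bigr\}.
\end{equation}
Indeed, supports containing both or neither of $1$ and $j$ contribute nothing to the left side. The others come in pairs $T\cup\{1\}$, $T\cup\{j\}$. If the second member of a pair is selected, so is the first. For each $T$ counted on the right, only the first is selected.

\subsection{Separation after one step}

From now on, set
\[
\eps=\frac1{400s^2}.
\]

\begin{lemma}[Separation]\label{lem:sep}
For large $K$, there is an event $\mathcal G$ of probability $1-O(K^{-\eps}\log K)$ on which some set $B\subset[K]$ with $|B|\le K^{0.4}$ satisfies
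\begin{equation}\label{eq:sep}
p_1^{(1)}>p_j^{(1)}+(s-1)\max_{k\notin B}p_k^{(1)}
\qquad\text{for all }j\ne1.
\end{equation}
The event $\mathcal G$ depends only on ${\bf u}$ and is invariant under permutations of its coordinates.
\end{lemma}

Section~\ref{sec:lem} contains the proof.

\subsection{Convergence to one atom}

The following is the main theorem of~\cite{IAR}, in its stronger finite-step form and with a rate added.

\begin{theorem}[Three-step convergence]\label{thm:main}
Under the assumptions of Section~\ref{sec:iar}, with probability $1-O(K^{-\eps}\log K)$,
\[
p_1^{(r)}=1\qquad\text{for every }r\ge3,
\]
where ${\bf a}_1$ is the atom maximizing $\langle{\bf d}^{(0)},{\bf a}_k\rangle$. More precisely, for large $K$ this holds on $\mathcal G$. On that event, for every $r\ge2$, each sample containing ${\bf a}_1$ has strictly larger correlation with ${\bf d}^{(r)}$ than each sample not containing it.
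\end{theorem}

Section~\ref{sec:thm} contains the proof.

\subsection{From one atom to the dictionary}\label{sec:full}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Call a run \emph{good} if $\mathcal G$ occurs. By Theorem~\ref{thm:main} and~\eqref{eq:counts}, a good run proposes the row of its leader. This proposal is kept, since $\langle{\bf y}_E,{\bf y}_{E'}\rangle=|E\cap E'|$.

Conversely, every proposal that is kept is a row of ${\bf X}$. This is the equality case of the Erd\H{o}s--Ko--Rado theorem~\cite{EKR}, and we recall the standard argument for large $K$. The proposal is a family of $sL$ pairwise intersecting supports. If they share an index, it is the row of that index by~\eqref{eq:counts}. Otherwise, fix a member $E$ and, for each $k\in E$, a member $E_k$ avoiding $k$. Every member contains a pair $\{k,l\}$ with $k\in E$ and $l\in E_k$. There are then at most $s^2\rho L<sL$ members, a contradiction.

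It therefore suffices that at least $K-1$ indices lead good runs. Let $\eta=1-\PP(\mathcal G)$. By symmetry, a run is good and has a prescribed leader with probability $(1-\eta)/K$. The probability that two or more indices lead no good run is at most
\[
\binom K2\Bigl(1-\frac{2(1-\eta)}K\Bigr)^R
\le\frac12K^{2\eta}e^{-2(1-\eta)t}\le e^{-t},
\]
because $\eta\le1/2$ and $K^{2\eta}\le2$ for large $K$.

Finally, ${\bf X}{\bf X}^T$ is invertible. Indeed, if $v(E)=0$ for every support $E$, then exchanging one index shows that ${\bf v}$ is constant, and hence zero.
\end{proof}

\begin{remark}
For fixed $t$, the rule that fills in the last row can be dropped once $K\ge K_0(s,t)$. Take $R=\lceil K(\log K+t)\rceil$ and let $Z$ count the indices that lead no good run. Since $\eta\log K\to0$, for each fixed $j$ we have
\[
\EE\binom Zj=\binom Kj\Bigl(1-\frac{j(1-\eta)}K\Bigr)^R\longrightarrow\frac{e^{-jt}}{j!}.
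\]
Bonferroni's inequality gives $\limsup_{K}\PP(Z\ge1)\le e^{-t}-\frac12e^{-2t}+\frac16e^{-3t}<e^{-t}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\begin{proof}
Work on $\mathcal G$. Under ${\bf p}^{(1)}$, each of the $sL$ supports containing $1$ has score at least $p_1^{(1)}$. By~\eqref{eq:sep}, a support that avoids $1$ and has at most one index in $B$ has a smaller score, so it is not selected. Every member of $S^{(1)}$ that avoids $1$ therefore contains a pair from $B$, and~\eqref{eq:counts} gives
\[
1-p_1^{(2)}\le|B|^2\rho=O(K^{-0.2}).
\]
Take $K$ so large that this bound and $\rho$ are both at most $1/(4s)$.

Suppose now that $1-p_1^{(r)}\le1/(4s)$ for some $r\ge2$. A support containing $k\ne1$ either contains the pair $\{1,k\}$ or avoids $1$. Hence
\[
p_k^{(r)}\le\rho+\bigl(1-p_1^{(r)}\bigr)\le\frac1{2s}\qquad(k\ne1).
\]
Under ${\bf p}^{(r)}$, the supports avoiding $1$ thus have score at most $1/2$, while the $sL$ supports containing $1$ have score greater than $1/2$. Only the latter can be selected, so $p_1^{(r+1)}=1$. Induction from $r=2$ proves both assertions.
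\end{proof}

\section{Proof of the Separation Lemma~\ref{lem:sep}}\label{sec:lem}

Put $\delta=K^{-\eps}$ and $n=s-1$, and let $K$ be large. Probability enters only in the first step.

\paragraph{Step 1: The initial coordinates.}
Let $\mathcal G$ be the event that the following three conditions hold. Each is invariant under permutations of the coordinates.
\begin{enumerate}
\item[(a)] $\sum_{k=1}^K K^{u_k^2}\le K^{1+\eps}$.
\item[(b)] The largest coordinate of ${\bf u}$ exceeds every other by more than $s\delta$.
\item[(c)] For every $x\ge0$ with $x^2\le1-3\eps$, at least $K^{1-x^2-\eps}$ coordinates lie in $(x,x+\delta)$.
\end{enumerate}
We check that each fails with probability $O(\delta\log K)$.

For (a), the Gaussian tail bound $\PP(|u_k|>v)\le2K^{-v^2}$ shows that all coordinates lie in $[-1.1,1.1]$, except with probability at most $2K^{-0.21}$. By~\eqref{eq:density},
\[
\EE\sum_kK^{u_k^2}\,{\bf 1}_{\{|u_k|\le1.1\}}=2.2\,K\sqrt{\frac{\log K}\pi},
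\]
and Markov's inequality gives the claim.

For (b), let $F$ be the distribution function of $f$ and let $h=s\delta$. Since $f(v+h)\ge K^{-3h}f(v)$ for $v\le1.1$, the probability of (b) is
\[
K\int_{-\infty}^{\infty}f(v+h)F(v)^{K-1}\,dv\ \ge\ K^{-3h}F(1.1)^K=1-O(\delta\log K).
\]

For (c), consider the at most $4/\delta$ cells $(i\delta/2,(i+1)\delta/2)$, $i\in\mathbb Z$, contained in $(0,2)$. The number of coordinates in a cell is binomial. If its mean is $\mu$, then by Chebyshev's inequality it falls below $\mu/2$ with probability at most $4/\mu$. Hence, except with probability at most $16\delta$, every cell with $\mu\ge K^{2\eps}$ holds at least $\mu/2$ coordinates. This implies (c), because each interval in (c) contains a cell with
\[
\mu\ge\tfrac12K\delta f(x+\delta)
\ge\tfrac12K^{-3\delta}\sqrt{\frac{\log K}\pi}\;K^{1-x^2-\eps}
\ge2K^{1-x^2-\eps}\ge K^{2\eps}.
\]

\paragraph{Step 2: The competitors and the threshold.}
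Fix a realization in $\mathcal G$, with leader $1$. Condition (c) at $0.9$ and condition (a) give $0.9<u_1<1.1$. Define
\[
B=\{k:u_k>0.8\},\qquad D=L\max_{k\notin B}p_k^{(1)}.
\]
By (a), $|B|\le K^{0.36+\eps}\le K^{0.4}$. At most $K^{0.4s}<L$ supports lie inside $B$. Some selected support therefore has an index outside $B$, and $D\ge1$.

By (c) at $1.1/s$, at least $K^\theta$ coordinates exceed $1.1/s$, where $\theta=1-1.21/s^2-\eps>1-1/s$. Since $s\theta>s-1$, their indices form more than $L$ supports, each of score above $1.1$. Thus $\alpha>1.1>u_1$, and
\[
x:=\frac{\alpha-u_1}{n}>0.
\]

\paragraph{Step 3: Indices outside $B$ are rarely selected.}
Choose $k\notin B$ lying in exactly $D$ selected supports. Write any one of them as $T\cup\{k\}$ with $|T|=n$. Then $u(T)\ge\alpha-0.8\ge nx+0.1$, so the Cauchy--Schwarz inequality gives
\[
\sum_{i\in T}u_i^2\ge n\Bigl(x+\frac{0.1}{n}\Bigr)^2\ge n(x^2+4\eps).
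\]
Summing over these $D$ sets $T$ and using (a), we find
\[
D\,K^{n(x^2+4\eps)}\le\sum_{|T|=n}\ \prod_{i\in T}K^{u_i^2}
\le\Bigl(\sum_{i=1}^KK^{u_i^2}\Bigr)^n\le K^{n(1+\eps)}.
\]
Therefore
\begin{equation}\label{eq:D}
1\le D^{1/n}\le K^{1-x^2-3\eps}.
\end{equation}

\paragraph{Step 4: The leader's margin is larger.}
Inequality~\eqref{eq:D} forces $x^2\le1-3\eps$, so (c) applies at $x$. The set $W=\{i:x<u_i<x+\delta\}$ thus satisfies
\[
|W|\ge K^{1-x^2-\eps}\ge K^{2\eps}D^{1/n}.
\]
Fix $j\ne1$. By (b), every $n$-element subset $T$ of $W\setminus\{1,j\}$ satisfies
\[
\alpha-u_1=nx<u(T)<nx+n\delta<\alpha-u_j.
\]
All these sets are counted in~\eqref{eq:swap}. Hence, for large $K$,
\[
L\bigl(p_1^{(1)}-p_j^{(1)}\bigr)\ge\binom{|W|-2}{n}
\ge\Bigl(\frac{|W|}{2n}\Bigr)^n
\ge\Bigl(\frac{K^{2\eps}}{2n}\Bigr)^nD>nD.
\]
Dividing by $L$ gives~\eqref{eq:sep}. \qed

\section{Conclusions}\label{sec:end}

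Three-step convergence of IAR is a deterministic consequence of three properties of the initial correlations: one exponential sum is not too large, the top two values are not too close, and short intervals are not underpopulated. No concentration estimate for the dependent scores of overlapping supports is needed, and neither is the value of the threshold.

The finer analysis in~\cite{IAR} also yields the limit laws of the ratios $p_k^{(1)}/p_1^{(1)}$, which our argument does not give. Ours yields a polynomial bound on the failure probability. We have not optimized its exponent, and the values of $K$ that the proof requires are far larger than those for which convergence is observed numerically in~\cite{IAR}.

\end{document}
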